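\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ra}{\multimap}
\newcommand{\bv}{\bigvee}
\newcommand{\bw}{\bigwedge}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\FCA}{FCA}
\DeclareMathOperator{\RST}{RST}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Tw}{Tw}

\title{Interdefinability of reducts of fuzzy contexts:\\ Exactness vs.\ double negation}
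\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Shen and Tang proved that negation matches the reducts of fuzzy contexts in formal concept analysis (FCA) with those in rough set theory (RST) precisely when the complete residuated lattice $L$ of truth values satisfies the law of double negation. We replace negation by arbitrary maps, and determine all maps between complete residuated lattices that translate one kind of reduct into the other. Reducts in RST can be translated into FCA, over some lattice, if and only if $L$ has a separation property called exactness. If $L$ is modular, or its top element is compact, exactness is equivalent to double negation, so that no map succeeds where negation fails. Some hypothesis is needed: we construct an $L$ without double negation over which the two kinds of reducts are interdefinable.
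\end{abstract}

\section{Introduction}

Formal concept analysis (FCA) \cite{GW} and rough set theory (RST) \cite{Pawlak,Yao} each extract a complete lattice of concepts from a table of objects and properties. In the fuzzy setting such a table is an \emph{$L$-context} $(X,Y,\varphi)$, where $\varphi\colon X\times Y\to L$ takes values in a complete residuated lattice $L$. A \emph{reduct} is given by subsets $X'\subseteq X$ and $Y'\subseteq Y$ such that restricting to them leaves the concept lattice unchanged, up to a canonical isomorphism \cite{STZ,CLST}. We write $\FCA(\varphi)$ and $\RST(\varphi)$ for the sets of such pairs $(X',Y')$ in the two theories. Chen--Liu--Shen--Tang compared them as follows.

\begin{thm}[{\cite[Theorem 5.2]{CLST}}] \label{source}
For a complete residuated lattice $L$, the following are equivalent: $L$ satisfies the law of double negation; $\RST(\neg\varphi)=\FCA(\varphi)$ for all $L$-contexts; $\RST(\neg\varphi)\subseteq\FCA(\varphi)$ for all $L$-contexts.
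\end{thm}

This theorem concerns one particular map. When double negation fails, $\neg$ is not injective, and $\neg\varphi$ forgets part of the data. It remains possible that another map does better. Let us therefore call the reducts over $L$ \emph{interdefinable} if there are maps $\sigma,\tau\colon L\to L$, subject to no further condition, such that
\[\FCA(\varphi)=\RST(\sigma\varphi)\quad\text{and}\quad\RST(\varphi)=\FCA(\tau\varphi)\]
for every $L$-context $(X,Y,\varphi)$. Does interdefinability force the law of double negation?

Related questions have been answered for concept lattices. Lai--Zhang \cite{LZ} showed that every complete $L$-lattice is a concept lattice in RST precisely under double negation, and Lai--Pang \cite[Proposition 4.3]{LP} gave a categorical form of this result. Belohlavek--Konecny \cite{BK1} represented concept lattices in RST as concept lattices in FCA by enlarging $Y$ to $Y\times L$; see also \cite{GP}. These results do not settle our question. Reducts are subsets of the given sets $X$ and $Y$, and contexts with the same reducts may have non-isomorphic concept lattices.

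We obtain the following results. As in \cite{CLST}, contexts may be infinite.
\begin{itemize}
\item For arbitrary complete residuated lattices $L$ and $M$, we determine all maps $L\to M$ that translate reducts in either direction (Theorems \ref{FCA-to-RST} and \ref{RST-to-FCA}). FCA over $L$ can always be translated into RST over some $M$. RST over $L$ can be translated into FCA over some $M$ if and only if $L$ is \emph{exact}, in an infinitary version of the sense of Wilding--Johnson--Kambites \cite{WJK}.
\item The answer to the question is positive if $L$ is modular, or if $\bv_i a_i=1$ implies $\bv_i a_i*a_i=1$ (Theorem \ref{main}). This covers all finite $L$, chains, frames and complete BL-algebras. If such an $L$ lacks double negation, then there is one $L$-context whose subcontexts have a pattern of reducts in RST that occurs in FCA over no $M$ at all.
\item The answer is negative in general (Theorem \ref{counter}). Together with Theorem \ref{main}, this is our main result.
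\item For finite chains and continuous t-norms, double negation already follows if the same sets of reducts occur in the two theories, with no correspondence between contexts assumed (Theorem \ref{chains}).
\end{itemize}

Section \ref{Prelim} describes both kinds of reducts in terms of modules. Sections \ref{SecFCA} and \ref{SecRST} treat the two directions of translation, and Section \ref{SecMain} compares exactness with double negation. Section \ref{SecCounter} contains the counterexample, and Section \ref{SecChains} deals with chains.

\section{$L$-contexts, $L$-modules and reducts} \label{Prelim}

The letters $L$ and $M$ always stand for \emph{complete residuated lattices} \cite{Hajek}. Thus $L$ is a complete lattice with a commutative and associative multiplication $*$ that preserves joins in each variable and has the top element $1$ as its unit. The implication is determined by $a*b\leq c\iff a\leq b\ra c$, and $\neg a=a\ra 0$. The \emph{law of double negation} says that $\neg\neg a=a$ for all $a\in L$.

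An $L$-context $(X,Y,\varphi)$ has \emph{rows} $\varphi(x,-)$, \emph{columns} $\varphi(-,y)$, a transpose $\varphi^{\op}$, and restrictions $\varphi_{X',Y'}$ to possibly empty subsets $X'\subseteq X$, $Y'\subseteq Y$. For $\mu\in L^X$ and $\lambda\in L^Y$, put
\begin{align*}
\varphi^{\uparrow}(\mu)&=\bw_{x}\mu(x)\ra\varphi(x,-), & \varphi^{\downarrow}(\lambda)&=\bw_{y}\lambda(y)\ra\varphi(-,y),\\
\varphi^{\exists}(\mu)&=\bv_{x}\mu(x)*\varphi(x,-), & \varphi^{\forall}(\lambda)&=\bw_{y}\varphi(-,y)\ra\lambda(y).
\end{align*}
We use reducts only through the following characterization, which may be taken as their definition.

\begin{thm}[{\cite[Theorems 3.6 and 4.9]{CLST}; for FCA see also \cite{STZ}}] \label{images}
Let $(X,Y,\varphi)$ be an $L$-context, $X'\subseteq X$ and $Y'\subseteq Y$.
\begin{enumerate}[label={\rm(\arabic*)}]
\item $(X',Y')\in\FCA(\varphi)$ if and only if $(\varphi_{X',Y})^{\uparrow}$ has the same image as $\varphi^{\uparrow}$, and $(\varphi_{X,Y'})^{\downarrow}$ has the same image as $\varphi^{\downarrow}$.
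\item $(X',Y')\in\RST(\varphi)$ if and only if $(\varphi_{X',Y})^{\exists}$ has the same image as $\varphi^{\exists}$, and $(\varphi_{X,Y'})^{\forall}$ has the same image as $\varphi^{\forall}$.
\end{enumerate}
\end{thm}

An \emph{$L$-module} is a complete lattice $V$ with an action $(a,v)\mapsto av$ of the monoid $(L,*,1)$ that preserves joins in each variable. Note that $av\leq v$. The two basic examples are $L$ itself, with the action $a*v$, and $L^{\op}$, with the reversed order and the action $a\ra v$. Under double negation, $\neg\colon L\to L^{\op}$ is an isomorphism of modules.

Let $V$ be an $L$-module and $X$ a set. For $\mu\in L^X$ and $c\in V^X$, put $\pair{\mu}{c}=\bv_x\mu(x)c(x)$. For $S\subseteq V^X$, let $\spn S$ be the set of all combinations $\bv_{s\in S}a_s s$ with $a_s\in L$. Let $\dep S$ be the set of all $c\in V^X$ such that
\[\big(\forall s\in S\colon\pair{\mu}{s}=\pair{\mu'}{s}\big)\implies\pair{\mu}{c}=\pair{\mu'}{c}\]
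for all $\mu,\mu'\in L^X$. Both $\spn$ and $\dep$ are closure operators, and $\spn S\subseteq\dep S$.

\begin{defn}
An $L$-module $V$ is \emph{exact} if $\spn S=\dep S$ for all sets $X$ and all $S\subseteq V^X$. We call $L$ exact if it is exact as a module over itself.
\end{defn}

For $V=L$ and finite $X$ and $S$, this is the exactness of semirings introduced in \cite[Definition 3.1]{WJK}. Part (1) of the next lemma is the usual separation argument by residuation (cf.\ \cite{CGQ}). Part (2) uses the relative negations $-\ra w$ of \cite{GP,BK1}.

\begin{lem} \label{dep}
\begin{enumerate}[label={\rm(\arabic*)}]
\item The module $L^{\op}$ is exact.
\item For the module $L$, one has $c\in\dep S$ if and only if for each $w\in L$ there are $w_s\in L$ $(s\in S)$ with $c\ra w=\bw_{s\in S}s\ra w_s$.
\end{enumerate}
\end{lem}

\begin{proof}
All inequalities and meets refer to the order of $L$.

(1) Here $\pair{\mu}{c}=\bw_x\mu(x)\ra c(x)$. Given $c\in\dep S$, put $c'=\bw_s\pair{c}{s}\ra s\in\spn S$. From $c\leq c'\leq\pair{c}{s}\ra s$ we get $\pair{c'}{s}=\pair{c}{s}$ for all $s\in S$. Hence $\pair{c'}{c}=\pair{c}{c}=1$, and $c=c'$.

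(2) Here $\pair{\mu}{c}\leq w\iff\mu\leq c\ra w$. Let $c\in\dep S$ and $w\in L$. Put $\mu=c\ra w$, $w_s=\pair{\mu}{s}$ and $\mu'=\bw_s s\ra w_s$. Then $\mu\leq\mu'$ and $\pair{\mu'}{s}=w_s$ for all $s$. So $\pair{\mu'}{c}=\pair{\mu}{c}\leq w$, and $\mu'=\mu$.

Conversely, let $\pair{\mu}{s}=\pair{\mu'}{s}$ for all $s$. The condition gives $\pair{\mu}{c}\leq w\iff\pair{\mu'}{c}\leq w$ for every $w$, so $\pair{\mu}{c}=\pair{\mu'}{c}$.
\end{proof}

For a map $\varphi\colon X\times Y\to V$, let $\Red_V(\varphi)$ be the set of pairs $(X',Y')$ such that
\[\varphi(x,-)\in\spn\{\varphi(x',-)\mid x'\in X'\}\quad\text{and}\quad\varphi(-,y)\in\dep\{\varphi(-,y')\mid y'\in Y'\}\]
for all $x\in X$ and $y\in Y$. The following reformulation rests on the link between concept lattices and row and column spaces, for which see \cite{BK2}.

\begin{prop} \label{red}
$\FCA(\varphi)=\Red_{L^{\op}}(\varphi)$ and $\RST(\varphi)=\Red_L(\varphi)$ for every $L$-context.
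\end{prop}

\begin{proof}
The images of $\varphi^{\uparrow}$ and $\varphi^{\downarrow}$ are the spans of the rows and of the columns for the module $L^{\op}$. The image of $\varphi^{\exists}$ is the span of the rows for the module $L$. The image of $\varphi^{\forall}$ consists of all meets of maps $\varphi(-,y)\ra w$ with $y\in Y$, $w\in L$. Now apply Theorem \ref{images} and Lemma \ref{dep}.
\end{proof}

\section{Translating reducts from formal concept analysis to rough set theory} \label{SecFCA}

Let $V$ be an $L$-module and $W$ an $M$-module. A map $j\colon V\to W$ is \emph{semilinear} if it preserves all joins and for each $a\in L$ there is $\hat a\in M$ with $j(av)=\hat a\,j(v)$ for all $v\in V$. An injective semilinear map is an \emph{embedding}.

\begin{prop} \label{transfer}
Let $V$ be exact, and let $j\colon V\to W$ be any map.
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\Red_V(\varphi)\subseteq\Red_W(j\varphi)$ for all $\varphi$ if and only if $j$ is semilinear.
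\item $\Red_V(\varphi)=\Red_W(j\varphi)$ for all $\varphi$ if and only if $j$ is an embedding.
\end{enumerate}
\end{prop}

\begin{proof}
(1) If $j$ is semilinear, then
\begin{equation} \label{cycle}
c\in\dep S\implies c\in\spn S\implies jc\in\spn jS\implies jc\in\dep jS,
\end{equation}
which gives the inclusion. Conversely, assume the inclusion. Applying it to a matrix with rows $S\cup\{c\}$, and keeping all columns, shows that $c\in\spn S$ implies $jc\in\spn jS$. We use this implication four times.

First, $S=\varnothing$ gives $j(\bot)=\bot$. Second, if $s\in V^V$ is the identity map and $a\in L$, then $as\in\spn\{s\}$, which yields $\hat a$. Third, let $v\leq v'$. Since $(v,v')=(v,v)\vee(\bot,v')$, there are $p,q\in M$ with
\[(jv,jv')=p(jv,jv)\vee q(\bot,jv').\]
Thus $jv=p\,jv\leq jv'$, and $j$ is monotone. Finally, $j(\bv_i v_i)$ lies in the span of the elements $jv_i$, so it is below $\bv_i jv_i$. Hence $j$ preserves joins.

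(2) Let $j$ be an embedding. For $\mu\in L^X$ we have $j\pair{\mu}{c}=\pair{\hat\mu}{jc}$ for all $c\in V^X$, where $\hat\mu$ is chosen pointwise. Since $j$ is injective, $jc\in\dep jS$ implies $c\in\dep S$. So the four conditions in \eqref{cycle} are equivalent, and the equality follows.

Conversely, assume the equality, so that $j$ is semilinear by (1). If $jv=jv'$, the $2\times 1$ matrix with entries $v,v'$ shows that each of $v,v'$ is a multiple of the other. Hence $v=v'$.
\end{proof}

Taking $V=L^{\op}$ and $W=M$, and using Lemma \ref{dep}(1) and Proposition \ref{red}, we obtain:

\begin{thm} \label{FCA-to-RST}
Let $\sigma\colon L\to M$ be any map. Then $\FCA(\varphi)\subseteq\RST(\sigma\varphi)$ for all $L$-contexts if and only if
\begin{enumerate}[label={\rm(\alph*)}]
\item $\sigma(\bw_i b_i)=\bv_i\sigma(b_i)$ for all families $(b_i)$ in $L$, and
\item for each $a\in L$ there is $\hat a\in M$ with $\sigma(a\ra b)=\hat a*\sigma(b)$ for all $b\in L$.
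\end{enumerate}
Equality holds for all $L$-contexts if and only if, in addition, $\sigma$ is injective.
\end{thm}

Since $\neg\neg\neg=\neg$, negation is injective only under double negation. So the case $\sigma=\neg$ gives back the first equivalence in Theorem \ref{source}. It also decides the inclusion that Theorem \ref{source} leaves out.

\begin{cor}
$\FCA(\varphi)\subseteq\RST(\neg\varphi)$ for all $L$-contexts if and only if $L$ satisfies
\[\neg\bw_i b_i=\bv_i\neg b_i\quad\text{and}\quad\neg(a\ra b)=\neg\neg a*\neg b.\]
These laws are strictly weaker than the law of double negation.
\end{cor}

\begin{proof}
Putting $b=0$ in (b) forces $\hat a=\neg\neg a$. Both laws hold under double negation, and also in the three-element chain with $*=\wedge$.
\end{proof}

If $M$ may differ from $L$, a translation always exists. We use the known \emph{twist construction}, which is the order-theoretic case of the Chu construction \cite{Barr,TW}. Let
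\[\Tw(L)=\{(p,q)\in L\times L^{\op}\mid p*q=0\},\qquad(p,q)*(p',q')=\big(p*p',\,(p\ra q')\wedge(p'\ra q)\big).\]
Joins are given by $(\bv_i p_i,\bw_i q_i)$. The multiplication is commutative and associative, and the top element $(1,0)$ is its unit. Put ${\sim}(p,q)=(q,p)$. For $x_i=(p_i,q_i)$, the inequality $x_1*x_2\leq{\sim}x_3$ says that $p_i*p_j\leq q_k$ whenever $\{i,j,k\}=\{1,2,3\}$, which is symmetric in the indices. So the multiplication has the residual $x\ra y={\sim}(x*{\sim}y)$, and the negation is ${\sim}$. Thus $\Tw(L)$ is a complete residuated lattice with double negation.

\begin{prop} \label{twist}
Both $L$ and $L^{\op}$ embed into the $\Tw(L)$-module $\Tw(L)$. In particular, for every $L$ there is a map $\sigma\colon L\to\Tw(L)$ with $\FCA(\varphi)=\RST(\sigma\varphi)$ for all $L$-contexts.
\end{prop}

\begin{proof}
The embeddings are $b\mapsto(b,\neg b)$ and $b\mapsto(0,b)$, with $\hat a=(a,\neg a)$ in both cases.
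\end{proof}

\section{Translating reducts from rough set theory to formal concept analysis} \label{SecRST}

In the opposite direction there is an obstruction. It can be stated without any map of truth values.

\begin{defn}
An \emph{FCA model} of an $L$-context $(X,Y,\varphi)$ is an $M$-context $(X,Y,\psi)$, over any complete residuated lattice $M$, such that $\RST(\varphi_{A,B})=\FCA(\psi_{A,B})$ for all $A\subseteq X$, $B\subseteq Y$.

Reducts in RST over $L$ are \emph{symmetric} if $(X',Y')\in\RST(\varphi)\iff(Y',X')\in\RST(\varphi^{\op})$ for all $L$-contexts $(X,Y,\varphi)$ and all $X'\subseteq X$, $Y'\subseteq Y$.
\end{defn}

Reducts in FCA always have this symmetry, by Theorem \ref{images}(1).

\begin{thm} \label{RST-to-FCA}
For every complete residuated lattice $L$, the following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $L$ is exact.
\item There are $M$ and a map $\tau\colon L\to M$ with $\RST(\varphi)=\FCA(\tau\varphi)$ for all $L$-contexts.
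\item Every $L$-context has an FCA model.
\item Reducts in RST over $L$ are symmetric.
\end{enumerate}
In this case, the maps $\tau$ satisfying {\rm(ii)} are precisely the embeddings $L\to M^{\op}$.
\end{thm}

\begin{proof}
(i)$\implies$(ii): The last assertion is Proposition \ref{transfer}(2). An embedding $L\to\Tw(L)\cong\Tw(L)^{\op}$ exists by Proposition \ref{twist}.

(ii)$\implies$(iii): Take $\psi=\tau\varphi$.

(iii)$\implies$(iv): Let $(X,Y,\varphi)$ be given; we may assume $X\sqcup Y\neq\varnothing$. Define $\Phi$ on $(X\sqcup Y\sqcup L)\times(Y\sqcup X)$ to be $\varphi$ on $X\times Y$, $\varphi^{\op}$ on $Y\times X$, constantly $a$ in the row indexed by $a\in L$, and $0$ elsewhere. Let $\Psi$ be an FCA model of $\Phi$, with values in $M$.

Suppose that two entries of $\Phi$ in the same row, or in the same column, are equal. In the subcontext formed by these two entries, each entry alone is a reduct in RST. So the corresponding entries $p,p'$ of $\Psi$ satisfy $p'=q\ra p$ and $p=q'\ra p'$ for some $q,q'\in M$. Hence $p=p'$.

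It follows that the row of $\Psi$ indexed by $a\in L$ has a constant value $\tau(a)$. Comparing each entry with these rows gives $\Psi=\tau\Phi$. Therefore $\RST(\varphi)=\FCA(\tau\varphi)$ and $\RST(\varphi^{\op})=\FCA((\tau\varphi)^{\op})$, and the symmetry of reducts in FCA yields (iv).

(iv)$\implies$(i): Let $c\in\dep S$ in $L^X$, and let $\varphi$ be the matrix with columns $S\cup\{c\}$. Then $(X,S)\in\RST(\varphi)$. So $(S,X)\in\RST(\varphi^{\op})$, which gives $c\in\spn S$.
\end{proof}

\section{Interdefinability of reducts: Exactness vs.\ double negation} \label{SecMain}

Double negation implies exactness, since then $L\cong L^{\op}$; for finite matrices, compare \cite[Section 6]{WJK}. We prove the converse under either of the following hypotheses:
\begin{itemize}
\item[(M)] the lattice $L$ is modular;
\item[(S)] $\bv_i a_i=1$ implies $\bv_i a_i*a_i=1$, for all families $(a_i)$ in $L$.
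\end{itemize}
Chains, frames and complete BL-algebras are distributive, so they satisfy (M). This includes all left-continuous t-norms. Condition (S) holds if $1$ is compact, and in particular if $L$ is finite: if $a_1\vee\dots\vee a_k=1$, then $1=(a_1\vee\dots\vee a_k)^{k+1}\leq\bv_i a_i*a_i$.

\begin{thm} \label{main}
Let $L$ be a complete residuated lattice satisfying {\rm(M)} or {\rm(S)}. Then the following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $L$ satisfies the law of double negation.
\item Reducts over $L$ are interdefinable.
\item Every $L$-context has an FCA model over some complete residuated lattice.
\item Reducts in RST over $L$ are symmetric.
\item $L$ is exact.
\end{enumerate}
\end{thm}

\begin{proof}
Under (i), negation is an isomorphism between $L$ and $L^{\op}$, so (ii) holds with $\sigma=\tau=\neg$. Theorem \ref{RST-to-FCA} gives (ii)$\implies$(iii)$\iff$(iv)$\iff$(v). It remains to derive (i) from (v).

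\emph{Case} (S). Define $c,s_w\in L^L$ $(w\in L)$ by
\[c(u)=u\quad\text{and}\quad s_w(u)=(u\ra w)\ra w.\]
Since $c\ra w=s_w\ra w$, Lemma \ref{dep}(2) gives $c\in\dep\{s_w\mid w\in L\}$. By exactness there are $a_w\in L$ with
\begin{equation} \label{identity}
u=\bv_{w\in L}a_w*s_w(u)\quad\text{for all}\ u\in L.
\end{equation}
Taking $u=1$ gives $\bv_w a_w=1$, and taking $u=0$ gives $a_w*w=0$. Now let $u$ be arbitrary. Then $a_w*(u\ra w)\leq\neg u$, so $a_w*\neg\neg u*(u\ra w)=0\leq w$, and therefore $a_w*\neg\neg u\leq s_w(u)$. By \eqref{identity},
\[a_w*a_w*\neg\neg u\leq u.\]
Taking the join over $w$ and using (S), we get $\neg\neg u\leq u$.

\emph{Case} (M). Let $z\in L$ and $D=\{p\in L\mid p\leq z\}$, viewed as a set of vectors with one coordinate. As $\spn D=D$, it suffices to show that $\neg\neg z\in\dep D$. So let $a,b\in L$ satisfy
\begin{equation} \label{agree}
a*p=b*p\quad\text{for all}\ p\leq z.
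\end{equation}
We must show $a*\neg\neg z=b*\neg\neg z$. By comparing each of $a,b$ with $a\vee b$, we may assume $a\leq b$.

We claim that $(b,0)\in\dep\{(a,0),(1,z)\}$ in $L^2$. Let $(p,q),(p',q')\in L^2$ satisfy
\[p*a=p'*a\quad\text{and}\quad p\vee(q*z)=p'\vee(q'*z),\]
and put $r=p\vee p'$. Then $p\leq r\leq p\vee z$, so $r=p\vee(r\wedge z)$ by modularity. Using \eqref{agree},
\[p'*b\leq r*b=(p*b)\vee((r\wedge z)*a)\leq(p*b)\vee(r*a)=(p*b)\vee(p*a)=p*b.\]
By symmetry $p*b=p'*b$, which proves the claim.

Exactness now gives $x,y\in L$ with $(b,0)=x(a,0)\vee y(1,z)$. Then $y\leq\neg z$, so $b\leq a\vee\neg z$. Hence $b*\neg\neg z\leq a*\neg\neg z$, as required.
\end{proof}

\section{Interdefinability without double negation} \label{SecCounter}

We now show that Theorem \ref{main} fails if both hypotheses are dropped. The lattice will consist of closed sets of monomials, as in Girard's phase semantics \cite{Girard}. The closure comes from a set $\CN$ of \emph{admissible pairs}, which we describe first. Lemma \ref{moves} collects all that is used about $\CN$ afterwards.

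Fix a countable set $\Omega$ of \emph{vertices}, a vertex $o$, and a map $d\colon\Omega\to\bbN=\{0,1,\dots\}$ whose fibres are all infinite. An \emph{arrow} consists of a source in $\Omega\setminus\{o\}$, a target in $\Omega$, a type and a label. The type is one of \emph{fresh}, \emph{frozen}, \emph{handle} and \emph{spent}. The label is a finite partial map $\lambda$ from $\Omega$ to $\bbN$ with $\lambda(m)<d(m)$ on its domain. Fresh and frozen arrows have the empty label. Let $H$ be the free commutative monoid generated by all arrows and one further symbol $\omega$.

Call $h\in H$ \emph{proper} if its arrows, counted with multiplicity, have distinct sources, and its non-handle arrows form no directed cycle (in particular, no loop). For proper $h$, $v\in\Omega$ and $r\in\bbN$ we use the following notation.
\begin{itemize}
\item $P_h(v)$ is the set of vertices, including $v$, on the maximal path from $v$ along non-handle arrows of $h$.
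\item A vertex is \emph{loaded} if it is the source of a fresh or frozen arrow of $h$.
\item The \emph{level} $d_h(m)$ of a loaded vertex $m$ is the minimum of $d(m)$ and all values $\lambda(m)$ given by labels in $h$. We call $m$ \emph{marked} if $d_h(m)<d(m)$.
\item $C_h(v)$ is the set of loaded vertices that are marked or lie in $P_h(v)$, and
\[C_h(v,r)=\{m\in C_h(v)\mid d_h(m)<r\},\qquad\rho(h,v)=\max\{r\in\bbN\mid |C_h(v,r)|\geq r\}.\]
\end{itemize}
For a pair $(h,e)$ with $e\in\Omega$, call a vertex \emph{reachable} if it lies in $P_h(e)$, or in $P_h(v)$ for the target $v$ of a handle of $h$. Let $\CN$ be the set of pairs $(h,e)$ such that $h$ is proper and:
\begin{enumerate}[label=(N\arabic*)]
\item The set $P_h(e)$ and the sets $\{n\}\cup P_h(v)$, one for each handle $n\to v$ of $h$, are pairwise disjoint. None of the sets belonging to handles contains $o$. If $\omega$ occurs in $h$, then also $o\notin P_h(e)$.
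\item For each handle $n\to v$ of $h$, the domain of its label contains all loaded vertices of $P_h(v)$.
\item $|C_h(e,r)|\leq r$ for all $r\in\bbN$.
\item $|C_h(v,d(m))\setminus\{m\}|<d(m)$ for each frozen arrow $m\to v$ of $h$ with $m$ reachable.
\end{enumerate}
Handles will supply the coefficients needed for exactness. Condition (N1) keeps them from leading to $o$, and this will make double negation fail. The levels ensure that no handle violating (N1) is ever needed.

Suppose that (N2) and (N3) hold. By (N2), $C_h(v)\subseteq C_h(e)$ for each reachable $v$. So if $m$ is reachable and marked, with arrow $m\to v$, then $C_h(v,d(m))\cup\{m\}\subseteq C_h(e,d(m))$. By (N3),
\begin{equation} \label{marked}
\text{the inequality in (N4) holds for every reachable marked vertex $m$.}
\end{equation}

\begin{lem} \label{moves}
\begin{enumerate}[label={\rm(\arabic*)}]
\item If $(hk,e)\in\CN$ and $v\in P_{hk}(e)$, then $(h,v)\in\CN$.
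\item If $(h,e)\in\CN$, then $(\omega h,v)\in\CN$ for some $v$. Moreover, $(1,o)\in\CN$ and $(\omega,o)\notin\CN$.
\item If $(h,t)\in\CN$, there is a fresh arrow $\alpha\colon n\to t$ with $d(n)=\rho(h,t)$ and $(\alpha h,n)\in\CN$.
\item If $\beta\colon n\to t$ is frozen and $(\beta h,n)\in\CN$, then $(h,t)\in\CN$ and $\rho(h,t)<d(n)$.
\item If $\gamma\colon n\to v$ is a handle and $(\gamma h,e)\in\CN$, then $(\delta h,v)\in\CN$ for some spent arrow $\delta\colon n\to e$.
\item Let $\alpha$ and $\beta$ be the fresh and the frozen arrow $n\to t$. If $(\alpha h,e)\in\CN$ and $(\beta h,e)\notin\CN$, then $(\gamma h,t)\in\CN$ for some handle $\gamma\colon n\to e$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Deleting factors and moving forward along the path can only shrink the paths and the sets of reachable, loaded and marked vertices, and can only raise levels. So (N1)--(N4) persist.

(2) Take $v\neq o$ not occurring in $h$. Then $P_h(v)=\{v\}$ and $C_h(v)\subseteq C_h(e)$, and no further loaded vertex becomes reachable. The last two assertions are immediate.

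(3) Choose $n\notin\{o,t\}$ with $d(n)=\rho(h,t)$, occurring nowhere in $h$, including its labels. Then $P_{\alpha h}(n)=\{n\}\cup P_h(t)$, paths from other vertices are unchanged, and $n$ is unmarked. So only (N3) needs checking. For $r\leq d(n)$ we have $C_{\alpha h}(n,r)=C_h(t,r)$. For $r>d(n)$ this set gains the vertex $n$, but $|C_h(t,r)|<r$ by the definition of $\rho$.

(4) By (1), $(h,t)\in\CN$. By (N4), $|C_h(t,d(n))|<d(n)$. For $r>d(n)$, the set $C_{\beta h}(n,r)$ contains $C_h(t,r)$ and the further vertex $n$, so $|C_h(t,r)|<r$ by (N3).

(5) Give $\delta$ the label of $\gamma$. Loaded vertices and levels are then unchanged. By (N1), $n$ lies neither in $P_h(e)$ nor on the path from the target of another handle. So $\delta h$ is proper, these paths are unchanged, and
\[P_{\delta h}(v)\subseteq P_h(v)\cup P_h(e).\]
This gives (N1) and (N2), and no new vertex becomes reachable. By (N2) for $\gamma$ we have $C_{\delta h}(v)\subseteq C_{\gamma h}(e)$, which gives (N3). By \eqref{marked}, (N4) needs checking only for unmarked $m$. Such an $m$ lies in $P_h(e)$ by (N2) for $\gamma h$. So the path from it is unchanged, and the inequality persists.

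(6) Put $g=\alpha h$ and $r=d(n)$. Replacing $\alpha$ by $\beta$ only adds one instance of (N4). So $n$ is reachable and $|C_g(t,r)\setminus\{n\}|\geq r$. By \eqref{marked}, $n$ is unmarked, so $d_g(n)=r$, and $n\in P_g(e)$ by (N2). Thus $C_g(t,r)\cup\{n\}$ is a subset of $C_g(e,r+1)$ with at least $r+1$ elements. By (N3),
\begin{equation} \label{tight}
C_g(e,r+1)=C_g(t,r)\cup\{n\}.
\end{equation}
Define a label on those $m\in C_g(e)$ that are marked or have level greater than $r$, by
\[\lambda(m)=\begin{cases}d_g(m)-1&\text{if}\ d_g(m)>r,\\ d_g(m)&\text{otherwise.}\end{cases}\]
Let $\gamma\colon n\to e$ be the handle with this label, and put $g'=\gamma h$. In $g'$ the vertex $n$ is no longer loaded. The levels greater than $r$ in $C_g(e)$ drop by one, and all other levels are unchanged. We check that $(g',t)\in\CN$.

(N1): The path $P_g(e)$ splits into the disjoint paths $P_h(e)$, which ends at $n$, and $P_h(t)$. The paths belonging to the old handles are unchanged, and so is the set of reachable vertices. Each vertex of $P_h(e)$ is a source in $g$, so $o\notin P_h(e)$. Hence (N1) holds.

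(N2): Only $\gamma$ needs checking. Let $m\in P_h(e)$ be loaded in $g'$, so that $m\in C_g(e)\setminus\{n\}$. If $m$ is unmarked in $g$, then $m\notin C_g(t)$, and \eqref{tight} gives $d_g(m)>r$. So $m$ lies in the domain of $\lambda$, whether it is marked in $g$ or not.

(N3): For $s\leq r$ we have $C_{g'}(t,s)\subseteq C_g(e,s)$. For $s>r$ we have $C_{g'}(t,s)\subseteq C_g(e,s+1)\setminus\{n\}$, and $n\in C_g(e,s+1)$. In both cases $|C_{g'}(t,s)|\leq s$.

(N4): Let $m\to v$ be frozen with $m$ reachable. By \eqref{marked} we may assume that $m$ is unmarked in $g'$. Since $m\in C_g(e)$, this forces $d(m)\leq r$. Every lowered level is still at least $r$, and $P_{g'}(v)\subseteq P_g(v)$. Hence $C_{g'}(v,d(m))\subseteq C_g(v,d(m))$, and the inequality persists.
\end{proof}

For $k\in H$ and $v\in\Omega$ put
\[[k,v]=\{h\in H\mid(hk,v)\notin\CN\}.\]
Let $L_0$ be the set of all intersections of such sets, including $H$, ordered by inclusion. For $u\subseteq H$ and $w\in L_0$, the set
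\[u\ra w=\{h\in H\mid hu\subseteq w\}\]
belongs to $L_0$, because $u\ra[k,v]=\bigcap_{p\in u}[pk,v]$. So the closure operator associated with $L_0$ is a nucleus on the quantale of subsets of $H$. Hence $L_0$ is a commutative quantale with implication $\ra$, in which $u*u'$ is the closure of $uu'$ \cite{Rosenthal}. By Lemma \ref{moves}(1) every member of $L_0$ is an ideal of $H$, so the unit is $H$. Thus $L_0$ is a complete residuated lattice.

\begin{prop} \label{L0}
$L_0$ is exact and does not satisfy the law of double negation.
\end{prop}

\begin{proof}
The bottom element of $L_0$ is $0=\{h\mid(h,v)\notin\CN\ \text{for all}\ v\}$. Let $z=[1,o]$. By Lemma \ref{moves}(2), $z\neq H$, $\omega\in z$, and $\omega h\in 0$ implies $h\in 0$. Hence $\neg z=0$ and $\neg\neg z=H\neq z$.

For exactness, let $S\subseteq L_0^X$ and $c\in\dep S$. Put
\[a_s=\bw_{x\in X}s(x)\ra c(x)\quad\text{and}\quad c'=\bv_{s\in S}a_s*s\leq c.\]
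Suppose that $c(x_0)\not\subseteq c'(x_0)$ for some $x_0$. Then there are $k\in H$ and $t\in\Omega$ with $c'(x_0)\subseteq[k,t]$ and $(hk,t)\in\CN$ for some $h\in c(x_0)$. Fix $k$ and $t$, and choose such an $h$ with $\rho(hk,t)$ minimal. By Lemma \ref{moves}(3) there is a fresh arrow $\alpha\colon n\to t$ with $d(n)=\rho(hk,t)$ and $(\alpha hk,n)\in\CN$. Let $\beta$ be the frozen arrow $n\to t$, and let $w=[1,n]$. Then
\begin{equation} \label{alphabeta}
\alpha k\,c(x_0)\not\subseteq w\quad\text{and}\quad\beta k\,c(x_0)\subseteq w,
\end{equation}
the latter by Lemma \ref{moves}(4) and minimality. By Lemma \ref{dep}(2) there are $w_s\in L_0$ such that
\begin{equation} \label{ws}
q\,c(x)\subseteq w\iff\forall s\in S\colon q\,s(x)\subseteq w_s
\end{equation}
for all $q\in H$ and $x\in X$.

By \eqref{alphabeta} and \eqref{ws}, there are $s\in S$ and $p\in s(x_0)$ with $\alpha kp\notin w_s$ and $\beta kp\in w_s$. Choose $l\in H$ and $e\in\Omega$ with $w_s\subseteq[l,e]$ and $\alpha kp\notin[l,e]$. Then $(\alpha kpl,e)\in\CN$ and $(\beta kpl,e)\notin\CN$. Lemma \ref{moves}(6) gives a handle $\gamma\colon n\to e$ with $(\gamma kpl,t)\in\CN$. Thus $\gamma lp\notin c'(x_0)$. Since $p\in s(x_0)$, it follows that $\gamma l\notin a_s$.

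So there are $x\in X$, $p'\in s(x)$, $k'\in H$ and $e'\in\Omega$ with
\[c(x)\subseteq[k',e']\quad\text{and}\quad(\gamma lp'k',e')\in\CN.\]
Lemma \ref{moves}(5) gives a spent arrow $\delta\colon n\to e'$ with $(\delta lp'k',e)\in\CN$. Hence $\delta k'p'\notin w_s$. By \eqref{ws} there is $h'\in c(x)$ with $\delta k'h'\notin w$, that is, $(\delta k'h',n)\in\CN$. By Lemma \ref{moves}(1), $(k'h',e')\in\CN$. This contradicts $c(x)\subseteq[k',e']$. Therefore $c=c'\in\spn S$.
\end{proof}

\begin{thm} \label{counter}
There is a complete residuated lattice $L$ that does not satisfy the law of double negation and over which reducts are interdefinable.
\end{thm}

\begin{proof}
Let $G=\Tw(L_0)^{\bbN}$ and $L=L_0\times G$. Double negation fails in $L$ by Proposition \ref{L0}. It holds in $G$, so $G\cong G^{\op}$ is exact. Since $\spn$ and $\dep$ over a product are computed componentwise, $L$ is exact.

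Embeddings are closed under products and composition. By Proposition \ref{twist}, both $L=L_0\times G$ and $L^{\op}=L_0^{\op}\times G^{\op}$ embed into $\Tw(L_0)\times G$, which is isomorphic to $G$ as a residuated lattice. In turn, $G\cong G^{\op}$ embeds into both $L$ and $L^{\op}$ by $v\mapsto(\bot,v)$. So there are embeddings $\sigma\colon L^{\op}\to L$ and $\tau\colon L\to L^{\op}$. Propositions \ref{red} and \ref{transfer}(2) complete the proof.
\end{proof}

\begin{rem}
The map $\sigma$ in this proof does not need the exactness of $L_0$. If $L_0$ is replaced by the three-element frame, then $L$ is a product of finite residuated lattices, so it satisfies (S), and it still lacks double negation. Hence the existence of $\sigma$ alone cannot be added to the conditions of Theorem \ref{main}.
\end{rem}

\section{Finite chains and continuous t-norms} \label{SecChains}

An FCA model has to reproduce the reducts of all subcontexts. For the truth values most used in practice, it is enough to compare which sets of reducts occur.

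\begin{thm} \label{chains}
Let $L$ be a finite residuated chain, or $[0,1]$ with a continuous t-norm. Then $L$ satisfies the law of double negation if and only if
\begin{equation} \label{families}
\{\FCA(\varphi)\mid\varphi\in L^{X\times Y}\}=\{\RST(\varphi)\mid\varphi\in L^{X\times Y}\}
\end{equation}
for all sets $X$, $Y$. It suffices to test $(|X|,|Y|)=(3,5)$ and $(2,3)$.
\end{thm}

\begin{proof}
Under double negation, \eqref{families} follows from $L\cong L^{\op}$. Assume that double negation fails.

\emph{Case 1.} Suppose that there are $b<b'$ and $c<c'$ in $L$ such that
\begin{equation} \label{split}
b\ra w=b'\ra w\quad\text{or}\quad c\ra w=c'\ra w\qquad\text{for each}\ w\in L.
\end{equation}
Let $|X|=3$, and let $\varphi$ have the columns
\[s_0=(1,b,c),\quad s_1=(1,b',c),\quad s_2=(1,b,c'),\quad s_3=(0,1,0),\quad s_4=(0,0,1).\]
Then $s_1,s_2\in\spn\{s_0,s_3,s_4\}$. By \eqref{split} and Lemma \ref{dep}(2), $s_0\in\dep\{s_1,s_2\}$. So $(X,\{0,3,4\})$ and $(X,\{1,2,3,4\})$ lie in $\RST(\varphi)$. The vectors $(b,1,0)$ and $(b',1,0)$ have equal pairings with $s_1,s_3,s_4$, but not with $s_0$. So $(X,\{1,3,4\})\notin\RST(\varphi)$, and likewise $(X,\{2,3,4\})\notin\RST(\varphi)$.

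Suppose that $\RST(\varphi)=\FCA(\psi)$, where $\psi$ has columns $t_0,\dots,t_4$. Computing in the module $(L^{\op})^X$, we can write
\[t_1=p_1\vee a_1t_0,\quad t_2=p_2\vee a_2t_0,\quad t_0=p_0\vee b_1t_1\vee b_2t_2\]
with $a_i,b_i\in L$ and $p_i\in\spn\{t_3,t_4\}$. As $L$ is a chain, we may assume $b_2*a_2\leq b_1*a_1$. Then $b_2p_2\leq b_2t_2\leq b_2p_2\vee b_1t_1$, so $t_0=p_0\vee b_2p_2\vee b_1t_1$. Hence $(X,\{1,3,4\})\in\FCA(\psi)$, a contradiction.

Case 1 covers finite chains: take $b<b'=\neg\neg b$, $c=0$, and $c'$ the least nonzero element. It also covers continuous t-norms with an idempotent $0<e<1$. There $e*a=e\wedge a$ for all $a$, so we may take $(b,b')=(e,1)$ and $(c,c')=(0,e)$. Any other continuous t-norm is isomorphic to the {\L}ukasiewicz or the product t-norm \cite{KMP}, and the former satisfies double negation.

\emph{Case 2.} Let $*$ be the product t-norm, $|X|=2$ and $|Y|=3$. Consider the columns $(p,p^2)$ with $p\in\{\frac14,\frac12,\frac34\}$. Suppose that $(p,p^2)$ lies in the span of the other two for the module $L^{\op}$. Then $a\ra q=p$ and $p^2\leq a\ra q^2$ for some $a\in L$ and some other column $(q,q^2)$. The equation gives $a=q/p\leq 1$, and the inequality then gives $p\leq q$. So $p=q$, a contradiction. Thus no column of this context can be removed in FCA.

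In RST, one of any three columns can be removed. This is clear if some column is $(0,0)$. Otherwise, order the columns $(p,q)$ by $q/p\in[0,\infty]$. Let $s=(p,q)$ be the middle one, $s'=(p',q')$ the last and $s''=(p'',q'')$ the first. With $0/0=0$ we have $s=(q/q')s'\vee(p/p'')s''$ in $[0,\infty)^2$. So $\varepsilon s\in\spn\{s',s''\}$ for small $\varepsilon>0$. Since $\pair{\mu}{\varepsilon s}=\varepsilon\pair{\mu}{s}$, we get $s\in\dep\{s',s''\}$. Hence \eqref{families} fails.
\end{proof}

\section{Conclusions and future work}

Once negation is replaced by arbitrary maps, the two directions of translation behave differently. Reducts in FCA can always be expressed in RST over a suitable lattice, whereas the converse holds precisely for exact $L$. Exactness agrees with double negation under (M) or (S), but not in general. We leave two questions open:
\begin{itemize}
\item Does Theorem \ref{chains} hold for all left-continuous t-norms, if contexts of every size are admitted?
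\item Does some familiar complete residuated lattice separate exactness from double negation? By Theorem \ref{main}, it would have to violate both (M) and (S).
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Barr} M.~Barr. $*$-Autonomous categories and linear logic. \emph{Mathematical Structures in Computer Science}, 1:159--178, 1991.

\bibitem{BK1} R.~Belohlavek and J.~Konecny. Concept lattices of isotone vs.\ antitone Galois connections in graded setting: Mutual reducibility revisited. \emph{Information Sciences}, 199:133--137, 2012.

\bibitem{BK2} R.~Belohlavek and J.~Konecny. Row and column spaces of matrices over residuated lattices. \emph{Fundamenta Informaticae}, 115:279--295, 2012.

\bibitem{CLST} Y.~Chen, J.~Liu, L.~Shen, and X.~Tang. Reducts of fuzzy contexts: Formal concept analysis vs.\ rough set theory. arXiv preprint, September 2025.

\bibitem{CGQ} G.~Cohen, S.~Gaubert, and J.-P.~Quadrat. Duality and separation theorems in idempotent semimodules. \emph{Linear Algebra and its Applications}, 379:395--422, 2004.

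\bibitem{GW} B.~Ganter and R.~Wille. \emph{Formal Concept Analysis: Mathematical Foundations}. Springer, 1999.

\bibitem{GP} G.~Georgescu and A.~Popescu. Non-dual fuzzy connections. \emph{Archive for Mathematical Logic}, 43:1009--1039, 2004.

\bibitem{Girard} J.-Y.~Girard. Linear logic. \emph{Theoretical Computer Science}, 50:1--101, 1987.

\bibitem{Hajek} P.~H\'ajek. \emph{Metamathematics of Fuzzy Logic}. Kluwer, 1998.

\bibitem{KMP} E.~P.~Klement, R.~Mesiar, and E.~Pap. \emph{Triangular Norms}. Kluwer, 2000.

\bibitem{LP} H.~Lai and B.~Pang. Concept lattices of $Q$-relations via diagonal and back-diagonal categories. arXiv:2609.13809, 2026.

\bibitem{LZ} H.~Lai and D.~Zhang. Concept lattices of fuzzy contexts: Formal concept analysis vs.\ rough set theory. \emph{International Journal of Approximate Reasoning}, 50:695--707, 2009.

\bibitem{Pawlak} Z.~Pawlak. Rough sets. \emph{International Journal of Computer \& Information Sciences}, 11:341--356, 1982.

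\bibitem{Rosenthal} K.~I.~Rosenthal. \emph{Quantales and their Applications}. Longman, 1990.

\bibitem{STZ} L.~Shen, Y.~Tao, and D.~Zhang. Chu connections and back diagonals between $\mathcal{Q}$-distributors. \emph{Journal of Pure and Applied Algebra}, 220:1858--1901, 2016.

\bibitem{TW} C.~Tsinakis and A.~M.~Wille. Minimal varieties of involutive residuated lattices. \emph{Studia Logica}, 83:407--423, 2006.

\bibitem{WJK} D.~Wilding, M.~Johnson, and M.~Kambites. Exact rings and semirings. \emph{Journal of Algebra}, 388:324--337, 2013. arXiv:1212.5358.

\bibitem{Yao} Y.~Yao. Concept lattices in rough set theory. In \emph{Proceedings of NAFIPS 2004}, volume~2, pages 796--801. IEEE, 2004.

\end{thebibliography}

\end{document}
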